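\documentclass[preprint]{elsarticle}
\biboptions{sort&compress}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,framed,xspace}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Binomial}{\mathsf{Binomial}}
\newcommand{\Poisson}{\mathsf{Poisson}}
\newcommand{\Uniform}{\mathsf{Uniform}}
\newcommand{\Ex}[1]{\mathbf{E}\left[\,#1\,\right]}
\newcommand{\Pro}[1]{\mathbf{Pr}\left[\,#1\,\right]}
\newcommand{\one}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TwoChoice}{\textsc{Two-Choice}\xspace}
\newcommand{\Simulate}{\textsc{Simulate}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}{Remark}
\allowdisplaybreaks

\begin{document}

\begin{frontmatter}
\title{Generating the bin cardinalities of \textsc{Two-Choice}\\ in time independent of the number of balls}
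\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The \TwoChoice process places each of $m$ balls in the lighter of two bins chosen at random out of $n$. However large $m$ is, only $O(\log n)$ different loads occur with high probability, yet the cost of existing exact simulators grows linearly with $m$. We give an algorithm in the real RAM model that generates the number of bins of each load, with exactly the right distribution, in $\polylog(n)$ expected time uniformly over all $m$.

The same bound holds for the equilibrium distribution, and for the $(1+\beta)$-process with any fixed $\beta\in(0,1]$, while it fails for $\beta=0$. The algorithm runs the process for only $n\cdot\polylog(n)$ balls, in large blocks. From the random choices made near the end of this run, it almost always obtains a proof that the state reached is nearly as likely after $m$ balls.
\end{abstract}

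\begin{keyword}
Random variate generation \sep Perfect simulation \sep Expected time analysis \sep Balls-into-bins \sep Balanced allocations \sep Heavily loaded case
\end{keyword}
\end{frontmatter}

\section{Introduction}

In the \TwoChoice process, $m$ balls arrive one after the other. Each samples two of $n$ bins uniformly at random and joins the one with fewer balls. Let $X_j$ be the number of bins that end up with load $j$. Following Devroye \& Los~\cite{DL24}, we call the $X_j$ the \textit{bin cardinalities}. Our task is to output the list of pairs $(j,X_j)$ with $X_j>0$, with exactly the right distribution.

We work in the real RAM model of~\cite{DL24}. Arithmetic, comparisons, truncation, logarithms, exponentials and $\Uniform(0,1)$ variates have unit cost. Binomial and Poisson variates then cost $O(1)$ in expectation, whatever their parameters~\cite{D86}. We use the model only for ordinary numerical work, and never pack tables into single numbers.

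Devroye \& Los solved the task in $O(\sqrt n\cdot(\log n)^6)$ time for $n\le m\le n\log n$. Pointing to the small output for $m=n$, they asked whether $\polylog(n)$ time is possible. We ask about the other parameter. A central fact about \TwoChoice is that the spread of the loads does not grow with $m$~\cite{BCSV06,PTW15}, so that the output has $O(\log n)$ entries with high probability\footnote{That is, with probability tending to one as $n\to\infty$, uniformly in $m$. We abbreviate this to w.h.p.} for every $m$. \textit{Does the time to generate the output need to grow with $m$?} We show that it does not: $\polylog(n)$ expected time suffices for all $m$, and even for the equilibrium distribution. The case $m\le n\log n$ answers the question in~\cite{DL24}. The exponent that we obtain is large, and we have not optimized it.

Since the process forgets its past, the law $\mu_T$ after $T=n\cdot\polylog(n)$ balls, with $T\equiv m \pmod n$, is close in total variation to the law $\mu_m$, up to a shift of all loads. The difficulty is exactness. We may draw $z$ from $\mu_T$, but must then accept it with probability $\min\{1,\mu_m(z)/\mu_T(z)\}$, and we cannot afford to compute this ratio. Closeness in total variation controls it only if $\mu_T(z)$ is known to exceed the total variation error by a wide margin. The probability of the random choices that led to $z$ is a lower bound on $\mu_T(z)$, but this bound decays much faster with $T$ than the error does. We prove that the choices made in a short final part of the run, whose length does not depend on $T$, already give a lower bound. This settles the acceptance test so often that the remaining cases can be left to brute force.

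\paragraph{Organization} Section~\ref{sec:prelims} fixes the notation and reviews earlier work. Section~\ref{sec:main} contains the algorithm (Algorithm~\ref{alg:main}) and its analysis (Theorem~\ref{thm:main}). It relies on a fast simulator for short runs (Theorem~\ref{thm:short}), which we construct in Section~\ref{sec:short}. Section~\ref{sec:conclusions} lists some open problems.

\section{Preliminaries}\label{sec:prelims}

\paragraph{The processes} We treat the following family, studied by Peres, Talwar \& Wieder~\cite{PTW15}. \TwoChoice is the case $\beta=1$.

\begin{framed}
\noindent\underline{$(1+\beta)$-Process:}\\
\textsf{Parameter:} $\beta\in(0,1]$.\\
\textsf{Iteration:} The next ball draws two independent uniform bins. With probability $\beta$ it joins the lighter one (the first one in case of a tie). Otherwise it joins the first one.
\end{framed}

The rule for ties does not affect the bin cardinalities. Throughout, $n\ge2$ and $\beta$ is fixed. Constants may depend on $\beta$, but on nothing else. The degrees of all polynomials are absolute constants.

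\paragraph{States and ranks} A \textit{state} is a sorted load vector $x=(x_1\ge\dots\ge x_n)$, which algorithms store as its list of non-zero bin cardinalities. We write $|x|=\sum_i x_i$, $\bar x=|x|/n$ and $S_h(x)=|\{i:x_i\ge h\}|$. One step of the process draws a \textit{rank} $I$ with
\[
\Pro{I\le i}=F(i/n),\qquad F(p)=(1-\beta)p+\beta p^2,
\]
increments $x_I$ and sorts again. Every rank has probability between $1/n^2$ and $2/n$. We denote the transition matrix by $P$, and we say that two runs are \textit{coupled} if they use the same ranks.

We also view $x$ as the set of \textit{cells} $\{(i,h):1\le h\le x_i\}$. Unions of states are states. For $|x|=|y|$, we put
\[
\dist(x,y)=|x\setminus y|=\frac12\sum_i|x_i-y_i|=\frac12\sum_h|S_h(x)-S_h(y)|.
\]

\paragraph{Excess and potential} The \textit{excess} of $x$ beyond radius $R$ is
\[
E_R(x)=\sum_i\big(|x_i-\bar x|-R\big)_+ .
\]
With $\alpha=\beta/60$ and $R_0=\log(8n^2)/\alpha$, we define the potential
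\[
W(x)=\frac1{2n}\sum_{i,j=1}^n f(x_i-x_j),\qquad f(z)=\log\Big(1+\frac{\cosh(\alpha z)}{4n^2}\Big).
\]
If $x$ has $d$ distinct loads, then $W(x)$ can be computed in $O(d^2)$ time. The empty state has $W\le1$.

We allow an arbitrary starting state $x^\circ$, and set
\[
\mu_t=P^t(x^\circ,\cdot),\qquad L=\big\lceil\max\{L_0,\ \log n,\ W(x^\circ)\}\big\rceil,
\]
where $L_0$ is a sufficiently large constant. Thus $R_0=O(L)$, and $L=O(\log n)$ for the empty start. When comparing $\mu_t$ and $\mu_{t'}$ for $t\equiv t'\pmod n$, we identify states that differ by a common shift of all loads. With this convention, $\mu_t$ converges as $t\to\infty$ in each residue class modulo $n$ (Lemma~\ref{lem:mixing}). We call the limit the \textit{equilibrium distribution} and refer to it as the case $m=\infty$, the residue being part of the input.

\paragraph{Related work} For one choice per ball ($\beta=0$), Devroye \& Los~\cite{DL24} gave an optimal generator for $n\le m\le n\log n$, and Carayol \& Rotondo~\cite{CR26} covered all $m$, optimally up to logarithmic factors. For processes in which pairs interact, blocks of about $\sqrt n$ steps were used by Berenbrink et al.~\cite{BHKMPT20} for population protocols, in~\cite{DL24} for balanced allocations, and by Petrack \& Doty~\cite{PD25} for reaction networks. The fastest simulator that we know of in the literature is due to Hintze \& Penschuck~\cite{HP26}. For a protocol with $d$ states and any fixed integer $k\ge2$, it spends $O(d^{2-2/k}n^{1/k})$ time per $n$ interactions, by sampling the component structure of the interaction graph. Section~\ref{sec:short} uses the same decomposition. The time bounds for all these simulators are linear in the number of steps.

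The short memory of \TwoChoice was proved by Berenbrink, Czumaj, Steger \& V\"ocking~\cite{BCSV06}, who used the coupling by ranks. Our potential $W$ is a pairwise version, with linear growth, of the hyperbolic cosine potential of~\cite{PTW15}. The weighted distance in Lemma~\ref{lem:contraction} is in the spirit of the functionals of Bressan, Liu \& Yang~\cite{BLY99} for conservation laws.

Avoiding an expensive acceptance test by cheap bounds is the classical squeeze method~\cite{D86}. G\"obel, Liu, Manurangsi \& Pappik~\cite{GLMP24} combine it with a rare brute-force step to obtain perfect samplers from rapidly mixing finite chains, and Algorithm~\ref{alg:main} has the same outer form. Their reduction requires a small relative error at \textit{every} state, for which they multiply the mixing time by at least the logarithm of the inverse of the smallest probability. Here that factor is $\Omega(n)$, even after truncating the state space: to reach the state with all loads equal, each of the last $\lfloor n/4\rfloor$ balls must hit one of at most $n/4$ bins. Graham~\cite{G24} gives perfect samplers for load balancing queueing networks by dominated coupling from the past, processing one event at a time.

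\section{Generating bin cardinalities for any number of balls}\label{sec:main}

Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $c$ such that the following holds for each fixed $\beta\in(0,1]$. For all $n\ge2$ and $0\le m\le\infty$, Algorithm~\ref{alg:main} generates exactly the bin cardinalities of the $(1+\beta)$-process after $m$ balls, started from empty bins. It takes $O((\log n)^c)$ time in the real RAM model, in expectation and w.h.p., where the implied constant depends only on $\beta$.
\end{thm}

\begin{rmk}
The condition $\beta>0$ is needed. For $\beta=0$ and $m\ge n^3$, the expected length of the output is $\Theta(n)$~\cite[Proposition 2]{CR26}.
\end{rmk}

The algorithm calls a subroutine $\Simulate(x,s)$, which returns a state $y$ with law $P^s(x,\cdot)$ together with a number $w\le P^s(x,y)$. Its parameters are
\begin{equation}\label{eq:parameters}
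\begin{gathered}
\varepsilon=e^{-L^3},\qquad s_1=nL^4,\qquad B=(3L^4)^{c_0},\\
s_2=2nB^3,\qquad B'=(4B^3)^{c_0},\qquad T_0=\tau(3B'),
\end{gathered}
\end{equation}
where the integer $c_0\ge2$ is given by Theorem~\ref{thm:short} and the function $\tau$ by Lemma~\ref{lem:mixing}. We have $s_1+s_2\le T_0\le n\cdot\poly(L)$.

\begin{algorithm}
\caption{\textsc{Generate-Heavily-Loaded}$(x^\circ,m)$\\
The parameters are set in~\eqref{eq:parameters}. Cases B and C are implemented in the proof of Theorem~\ref{thm:general}.}\label{alg:main}
\begin{algorithmic}
\If{$m<T_0+n$} \Comment{Base case}
  \State \Return the state produced by $\Simulate(x^\circ,m)$
\EndIf
\State $T\gets$ the integer in $[T_0,T_0+n)$ with $T\equiv m\pmod n$
\State $(x,w_0)\gets\Simulate(x^\circ,T-s_1-s_2)$
\State $(y,w_1)\gets\Simulate(x,s_1)$
\State $(z,w_2)\gets\Simulate(y,s_2)$
\State $\mathit{certified}\gets\big(W(x)\le B,\ w_1\ge e^{-B},\ w_2\ge e^{-B'}\text{ and }z_n\ge y_1+B^3\big)$
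\State $U\gets\Uniform(0,1)$
\If{$\mathit{certified}$ and $U\le1-\varepsilon$} \Comment{\textbf{Case A} (\textit{common})}
  \State \Return $z$
\ElsIf{$U\cdot\mu_T(z)\le\mu_m(z)$} \Comment{\textbf{Case B} (\textit{rare})}
  \State \Return $z$
\Else \Comment{\textbf{Case C} (\textit{rare})}
  \State \Return a state drawn with probability proportional to $(\mu_m-\mu_T)_+$
\EndIf
\end{algorithmic}
\end{algorithm}

We begin by showing that the total excess, summed over all bins, has an exponential tail. This will keep the brute-force computations small.

\begin{lem}\label{lem:potential}
Let $x^t$ be the state $t$ steps after a state $x$. Then $\Ex{e^{W(x^t)}}\le\max\{e^{W(x)},6\}$. Moreover, for all $b\ge\max\{W(x),2\}$ and $K\ge0$,
\begin{equation}\label{eq:tail}
\Pro{E_{R_0}(x^t)\ge K}\le e^{b-\alpha K/2}.
\end{equation}
\end{lem}

\begin{proof}
Let $q(z)=\cosh(\alpha z)/(4n^2+\cosh(\alpha z))$, so that $f=-\log(1-q)$. Differentiation gives
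\[
\alpha\Big(q-\frac1{4n^2}\Big)\le|f'|\le\alpha q,\qquad 0\le f''\le\alpha^2q,\qquad |q'|\le\alpha q .
\]
In particular, $q$ changes by at most a factor of $2$ over a unit interval. Put
\[
g_i=\frac1n\sum_jf'(x_i-x_j),\qquad q_i=\frac1n\sum_jq(x_i-x_j),\qquad\bar q=\frac1n\sum_iq_i .
\]
If the ball has rank $i$, then $W$ changes by $\Delta_i=\frac1n\sum_{j\ne i}(f(x_i-x_j+1)-f(x_i-x_j))$. By Taylor's theorem, $\Delta_i\le g_i+\alpha^2q_i$ and $|\Delta_i|\le2\alpha q_i\le1$. Hence
\[
e^{\Delta_i}\le1+\Delta_i+\Delta_i^2\le1+g_i+5\alpha^2q_i .
\]

Let $J_1,J_2,J_3$ be independent uniform indices. Since $f'$ is odd and increasing, the $g_i$ sum to zero and are ordered like the loads. So
\[
\Ex{g_I}=-\frac\beta2\,\Ex{|g_{J_1}-g_{J_2}|}=-\frac\beta2\,\Ex{|f'(x_{J_1}-x_{J_3})-f'(x_{J_2}-x_{J_3})|}.
\]
Consider three loads $h_1\le h_2\le h_3$, and let each in turn play the role of $x_{J_3}$. The three absolute differences are
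\begin{gather*}
f'(h_3-h_1)-f'(h_2-h_1),\qquad f'(h_3-h_2)+f'(h_2-h_1),\\ f'(h_3-h_1)-f'(h_3-h_2),
\end{gather*}
and their sum is $2f'(h_3-h_1)$. By symmetry, $\Ex{g_I}\le-\frac\beta3\Ex{|f'(x_{J_1}-x_{J_2})|}\le-\frac{\alpha\beta}3(\bar q-\frac1{4n^2})$. Using $\Ex{q_I}\le2\bar q$ and $10\alpha^2=\alpha\beta/6$, we obtain
\[
\Ex{e^{\Delta_I}}\le1-\frac{\alpha\beta}6\Big(\bar q-\frac1{2n^2}\Big).
\]
Let $\eta=\alpha\beta/(12n^2)$. If $\bar q\ge1/n^2$, then the right-hand side is at most $1-\eta$. Otherwise it is at most $1+\eta$ and every $q(x_i-x_j)$ is below $1/2$, so that $f\le2q$ at these points and $W(x)\le n\bar q\le1$. In both cases,
\[
\Ex{e^{W(x^1)}}\le(1-\eta)\,e^{W(x)}+2e\eta,
\]
and the first claim follows by induction. Finally, $f(z)\ge\alpha(|z|-R_0)_+$, so Jensen's inequality gives $W(x)\ge\frac12\sum_if(x_i-\bar x)\ge\frac\alpha2E_{R_0}(x)$ for every state. Markov's inequality now gives~\eqref{eq:tail}.
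\end{proof}

Next we compare two coupled runs. Fix an integer $K\ge0$. For states $x,y$ with $|x|=|y|$ and each integer $h$, let
\begin{align*}
M_h&=\sum_i(x_i-h)_+-\sum_i(y_i-h)_+, & \varphi_h&=(|M_h|-K)_+,\\
A_h&=\frac2\beta+\frac1{2n}\sum_i\big(|x_i-h|+|y_i-h|\big), & \Psi&=\sum_hA_h\varphi_h .
\end{align*}
The distance $\Psi$ ignores differences of up to $K$ balls at each level. The point of the next lemma is that the rate $\kappa$ does not depend on $K$.

\begin{lem}\label{lem:contraction}
There are constants $c_1,c_2\in(0,1)$ with the following property. Suppose that $R\ge1$, $K\le n/4$ and $E_R(x),E_R(y)\le K$. Let $\Psi'$ be the value of $\Psi$ after one coupled step, and put $\kappa=c_1/(nR^2)$ and $\theta^*=c_2/(R^5(K+1))$. Then
\begin{enumerate}
\item[(i)] $\Psi=O(nR^3)$ and $\dist(x,y)\le\Psi+K(2R+2K+1)$;
\item[(ii)] $\Ex{\Psi'}\le(1-\kappa)\Psi$;
\item[(iii)] $\Ex{e^{\theta\Psi'}}\le e^{\theta(1-\kappa/2)\Psi}$ for all $0\le\theta\le\theta^*$.
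\end{enumerate}
\end{lem}

\begin{proof}
Write $a_h=S_h(x)/n$ and $b_h=S_h(y)/n$, so that $M_{h-1}-M_h=n(a_h-b_h)$. Let $H=\{h:|h-\bar x|<R\}$.

(i) For $h\ge\bar x+R$, both sums defining $M_h$ lie in $[0,K]$. As $|x|=|y|$, we also have $M_h=\sum_i(h-x_i)_+-\sum_i(h-y_i)_+$, and for $h\le\bar x-R$ both of these sums lie in $[0,K]$. Hence $\varphi_h=0$ outside $H$. Similarly, $M_h=0$ when $|h-\bar x|\ge R+K$. If $h\in H$ or $h-1\in H$, then $A_h=O(R)$ and $\varphi_h=O(nR)$. Together with $\dist(x,y)\le\sum_h|M_h|$, this proves (i).

(ii) Denoting the change in one step by $\Delta$, we have
\[
\Delta M_h=\one{x_I\ge h}-\one{y_I\ge h},\qquad \Delta A_h=\frac1n\big(\one{x_I\ge h}+\one{y_I\ge h}-1\big).
\]
So $M_h$ and $A_h$ never change together, and $\Delta\Psi=\sum_h(A_h\,\Delta\varphi_h+\varphi_h\,\Delta A_h)$. Further, $M_h$ can only move one unit towards $M_{h-1}$, and it does so with probability
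\[
|F(a_h)-F(b_h)|=\frac{\gamma_h}n\,|M_{h-1}-M_h|,\qquad \gamma_h=1-\beta+\beta(a_h+b_h)\le2 .
\]
Since $M\mapsto(|M|-K)_+$ is convex, it follows that $n\Ex{\Delta\varphi_h}\le\gamma_h(\varphi_{h-1}-\varphi_h)$. Therefore $n\Ex{\Delta\Psi}\le\sum_h\Gamma_h\varphi_h$, where
\[
\Gamma_h=F(a_h)+F(b_h)-1+\gamma_{h+1}(A_{h+1}-A_h)-(\gamma_h-\gamma_{h+1})A_h .
\]
Fix $h\in H$ and abbreviate $a=a_{h+1}$, $b=b_{h+1}$. Then $A_{h+1}-A_h=1-a-b$. As $F$ is $2$-Lipschitz and $A_h\ge2/\beta$,
\[
F(a_h)+F(b_h)-F(a)-F(b)\le2(a_h+b_h-a-b)\le(\gamma_h-\gamma_{h+1})A_h .
\]
Consequently,
\begin{align*}
\Gamma_h&\le F(a)+F(b)-1+\gamma_{h+1}(1-a-b)=-\beta\big(ab+(1-a)(1-b)\big)\\
&=-\frac\beta2\big(1+(a+b-1)^2-(a-b)^2\big)\le-\frac\beta2\big(1-|a-b|\big).
\end{align*}
Assume by symmetry that $a\ge b$. The bounds on the excess and $K\le n/4$ give
\begin{align*}
\bar x&\ge h+1-\frac1n\sum_i(h+1-x_i)_+\ge h+1-(1-a)(2R+1)-\frac14,\\
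\bar y&\le h+\frac1n\sum_i(y_i-h)_+\le h+2Rb+\frac14 .
\end{align*}
Since $\bar x=\bar y$, we get $(1-a+b)(2R+1)\ge1/2$, and so $\Gamma_h\le-\beta/(8R+4)$. As $A_h=O(R)$ on $H$, this proves (ii).

(iii) The value $\varphi_h$ can change only if $\varphi_h+\varphi_{h-1}\ge1$. There are $O(R)$ such levels, and at each of them $A_h=O(R)$ and $|M_{h-1}-M_h|\le(2K+1)(\varphi_h+\varphi_{h-1})$. Together with $|\Delta A_h|\le1/n$ and $\sum_h\varphi_h=O(nR^2)$, this gives
\[
|\Delta\Psi|=O(R^2),\qquad\Ex{|\Delta\Psi|}=O\big(R(K+1)\Psi/n\big).
\]
For small enough $c_2$, we thus have $\theta|\Delta\Psi|\le1$ and $\theta\,\Ex{(\Delta\Psi)^2}\le\kappa\Psi/2$. By (ii) and the inequality $e^p\le1+p+p^2$ for $|p|\le1$, we conclude that $\Ex{e^{\theta\Delta\Psi}}\le1-\theta\kappa\Psi/2$.
\end{proof}

We apply the lemma twice. With $K=0$, it gives a quantitative form of the short memory property.

\begin{lem}\label{lem:mixing}
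There is a constant $C\ge1$ such that, with $\tau(u)=n\lceil C(u+L)\rceil^4$, we have $\|\mu_t-\mu_{t'}\|_1\le e^{-u}$ for all $u\ge1$ and all $t,t'\ge\tau(u)$ with $t\equiv t'\pmod n$. In particular, the equilibrium distributions exist and the bound also holds for $t'=\infty$.
\end{lem}

\begin{proof}
Let $R=\lceil C(u+L)\rceil$ and $s=nR^4$, with $C$ so large that $R\ge2R_0$. Take runs of lengths $t$ and $t'$, shift the shorter one so that they end with the same number of balls, and couple their last $s$ steps. By~\eqref{eq:tail}, both have $E_R=0$ throughout these steps, except with probability $2(s+1)e^{L-\alpha R/4}$. By Lemma~\ref{lem:contraction}(i) and (ii) with $K=0$, the probability that $E_R=0$ throughout but the final states differ is $O(nR^3)\cdot e^{-c_1R^2}$. For large $C$, both probabilities are at most $e^{-u}/4$.
\end{proof}

The second application shows that after a \textit{fixed} number of steps, coupled runs are close except with a probability as small as we like.

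\begin{lem}\label{lem:close}
Let $B\ge L^6$, and let $x$ be a state with $W(x)\le B$ and $|x|=|x^\circ|+t$. Couple a run started from $x$ with a run started from a state with law $\mu_t$. After $s_1=nL^4$ steps, their distance exceeds $B^3$ with probability at most $\frac12e^{-B}$.
\end{lem}

\begin{proof}
Let $R=R_0$ and $K=\lceil6B/\alpha\rceil$, and let $\mathcal G$ be the event that both runs have $E_R\le K$ at all $s_1+1$ times. By~\eqref{eq:tail}, $\mathcal G$ fails with probability at most $2(s_1+1)e^{-2B}\le\frac14e^{-B}$.

If $n<B^2$, then on $\mathcal G$ the final distance is at most $nR_0+K\le B^3$, and we are done. Otherwise $K\le n/4$. Let $\Psi^*$ be the final value of $\Psi$. We apply Lemma~\ref{lem:contraction}(iii) from the last step back to the first, with $\theta=\theta^*,\theta^*(1-\kappa/2),\dots$, and obtain
\[
\Ex{e^{\theta^*\Psi^*}\cdot\mathbf 1_{\mathcal G}}\le\exp\big((1-\kappa/2)^{s_1}\cdot O(nR_0^3)\big)\le e,
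\]
because $\kappa s_1=\Omega(L^2)$. So the probability that $\mathcal G$ holds and $\Psi^*>(B+3)/\theta^*$ is at most $e^{-B-2}\le\frac14e^{-B}$. On the rest of $\mathcal G$, Lemma~\ref{lem:contraction}(i) bounds the distance by $O(L^5B^2)$, which is at most $B^3$ as $L\ge L_0$.
\end{proof}

To turn ``close'' into ``equal'', we show that nearby states lead to a given later state with comparable probabilities.

\begin{lem}\label{lem:comparison}
Let $y,y'\subseteq z$ be states with $|y|=|y'|=|z|-s$, where $s\ge1$, and let $k=\dist(y,y')$. Then $P^s(y',z)\ge(n^2s)^{-k}\,P^s(y,z)$.
\end{lem}

\begin{proof}
If the cell $(i,h)$ can be added to a state $x$, then the next step adds it with probability $F(S_{h-1}(x)/n)-F((i-1)/n)$. For a fixed cell, this is non-decreasing in $x$ with respect to inclusion.

Take a path $y=y^0\subset y^1\subset\dots\subset y^s=z$, replace each $y^j$ by $y^j\cup y'$, and delete the $k$ steps that added a cell of $y'$. The result is a path of length $s-k$ from $y\cup y'$ to $z$. Each remaining step adds the same cell as before, to a state that is at least as large. So the new path is at least as likely as the old one. The old path is determined by the new one and the times at which the $k$ cells of $y'\setminus y$ were added. Hence $P^{s-k}(y\cup y',z)\ge s^{-k}P^s(y,z)$. It remains to note that $P^k(y',y\cup y')\ge n^{-2k}$.
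\end{proof}

The last two lemmas combine into the lower bound that the algorithm checks. It involves neither $t$ nor $\mu_t(x)$.

\begin{cor}\label{cor:certificate}
Take the parameters in~\eqref{eq:parameters}. Let $x,y,z$ be states with $|x|=|x^\circ|+t$ and
\[
W(x)\le B,\qquad P^{s_1}(x,y)\ge e^{-B},\qquad P^{s_2}(y,z)\ge e^{-B'},\qquad z_n\ge y_1+B^3 .
\]
Then $\mu_{t+s_1+s_2}(z)\ge e^{-2B'}$.
\end{cor}

\begin{proof}
In the coupling of Lemma~\ref{lem:close}, the first run ends at $y$ with probability at least $e^{-B}$. So with probability at least $\frac12e^{-B}$, the second run ends at some $y'$ with $\dist(y,y')\le B^3$. Every such state has $y'_1\le y_1+B^3\le z_n$, and is therefore contained in $z$. By Lemma~\ref{lem:comparison},
\[
\mu_{t+s_1+s_2}(z)\ge\tfrac12e^{-B}\cdot(n^2s_2)^{-B^3}\cdot e^{-B'}\ge e^{-2B'},
\]
where we used $\log(n^2s_2)\le B$ and $B'\ge B^6$.
\end{proof}

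For the rare cases, we need tables of $\mu_t$ whose cost grows slowly with their accuracy.

\begin{lem}\label{lem:tables}
For every $t\le\infty$ and $j\ge1$, we can compute a finite table $\mu_t^{(j)}$ with $\|\mu_t-\mu_t^{(j)}\|_1\le2^{-j}$ in time $e^{O(L^2+\sqrt j)}$. Moreover, $\sum_x\sqrt{\mu_t(x)}\le e^{O(L^2)}$ for every finite $t$.
\end{lem}

\begin{proof}
Consider the states with a given number of balls and $E_{R_0}\le K$. Such a state is determined by its $O(L)$ cardinalities at the loads from $\lfloor\bar x-R_0\rfloor$ to $\lceil\bar x+R_0\rceil$, and by two integer partitions of size at most $K$, which record how far the other bins lie above and below this range. An integer $k$ has at most $e^{\pi\sqrt{2k/3}}$ partitions~\cite[Theorem 14.5]{A76}. So there are $e^{O(L^2+\sqrt K)}$ such states. Grouping the states by $\lfloor E_{R_0}\rfloor$, and using the Cauchy--Schwarz inequality and~\eqref{eq:tail},
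\[
\sum_x\sqrt{\mu_t(x)}\le\sum_{K\ge0}e^{O(L^2+\sqrt K)}\cdot e^{L/2-\alpha K/4}\le e^{O(L^2)} .
\]

For the table, Lemma~\ref{lem:mixing} lets us assume that $t\le\tau(j+1)+n$, at the price of an error $2^{-j-1}$. We compute $\mu_0,\dots,\mu_t$ step by step, discarding all states with $E_{R_0}>K$. The mass lost is at most $(t+1)e^{L-\alpha K/2}$, which is below $2^{-j-1}$ for some $K=O(j+L)$. The time is polynomial in $n$, $t$ and the number of states kept.
\end{proof}

We now prove Theorem~\ref{thm:main} in a more general form, with an arbitrary starting state.

\begin{thm}\label{thm:general}
Fix $\beta\in(0,1]$. For every $n\ge2$, every state $x^\circ$ and every $0\le m\le\infty$, Algorithm~\ref{alg:main} returns a state with law $\mu_m$, in expected time polynomial in $\log n+W(x^\circ)$.
\end{thm}

Theorem~\ref{thm:main} is the case of the empty start. Its w.h.p.\ bound follows from Markov's inequality, after increasing $c$ by one.

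\begin{proof}[Proof of Theorem~\ref{thm:general}]
By Theorem~\ref{thm:short}, the calls to \Simulate{} take $\poly(L)$ expected time, and by~\eqref{eq:tail} so does the computation of $W(x^\circ)$ and $W(x)$. This also settles the base case.

Outside the base case, $z$ has law $\mu_T$. If the run is certified, then $\mu_T(z)\ge e^{-2B'}$ by Corollary~\ref{cor:certificate}, and so Lemma~\ref{lem:mixing} gives
\[
\mu_m(z)\ge\mu_T(z)-e^{-3B'}\ge(1-\varepsilon)\,\mu_T(z).
\]
Thus $U\mu_T(z)\le\mu_m(z)$ in Case A as well, and $z$ is accepted precisely when this inequality holds. So Cases A and B together return each state with probability $\min\{\mu_T,\mu_m\}$. Let $r=(\mu_m-\mu_T)_+$. Case C has probability $\|r\|_1$ and contributes $r$. Hence the output has law $\mu_m$. It remains to implement the rare cases and bound their cost.

\medskip\noindent\textbf{Case A:} Each of the five conditions for this case fails with probability at most $\varepsilon$. For $W(x)$, Lemma~\ref{lem:potential} gives the bound $e^{L-B}$. For $w_1$ and $w_2$, we use Theorem~\ref{thm:short} with $u=L^3$. Since $\bar z-\bar y=2B^3$, the condition $z_n\ge y_1+B^3$ fails only if $y$ or $z$ has $E_{R_0}>B^3/2-R_0$, and~\eqref{eq:tail} applies. For $U$ the claim is immediate. So we go beyond Case A with probability at most $5\varepsilon$.

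\medskip\noindent\textbf{Case B:} For $j=1,2,\dots$, we compute $U\mu_T^{(j)}(z)-\mu_m^{(j)}(z)$. Once its absolute value exceeds $2\cdot2^{-j}$, its sign decides the test. Round $j$ is inconclusive only if $|U\mu_T(z)-\mu_m(z)|\le4\cdot2^{-j}$. By Lemma~\ref{lem:tables}, the unconditional probability of this event is at most
\[
\sum_z\min\{\mu_T(z),8\cdot2^{-j}\}\le\sqrt{8\cdot2^{-j}}\sum_z\sqrt{\mu_T(z)}\le2^{-j/2}e^{O(L^2)} .
\]

\medskip\noindent\textbf{Case C:} Let $r_j=(\mu_m^{(j)}-\mu_T^{(j)})_+$, and let $N_j\le e^{O(L^2+\sqrt j)}$ be the size of its support. With $\delta_j=2^{1-j}$ we have $\|r-r_j\|_1\le\delta_j$, and therefore
\[
\nu_j=\frac{(r_j-\delta_j)_+}{\|r_j\|_1+\delta_j}\quad\text{satisfies}\quad\nu_j\le\frac r{\|r\|_1}\quad\text{and}\quad\|\nu_j\|_1\ge1-\frac{(N_j+1)\delta_j}{\|r\|_1}.
\]
We draw a new $\Uniform(0,1)$ variable $U'$. In round $j$, we hand out further intervals of $[0,1]$ from left to right, so that the total length owned by each state is its value under $\max\{\nu_1,\dots,\nu_j\}$. As soon as $U'$ is covered, we return its owner. This state has law $r/\|r\|_1$. Since Case C has probability $\|r\|_1$, the probability that we enter it and pass round $j$ is at most $(N_j+1)\delta_j\le2^{-j/2}e^{O(L^2)}$.

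\medskip
So in either case, round $j+1$ is executed with probability at most
\[
\min\big\{5\varepsilon,\ 2^{-j/2}e^{O(L^2)}\big\}\le\sqrt{\varepsilon}\cdot2^{-j/4}e^{O(L^2)} .
\]
The expected cost of all rounds is then at most
\[
\sqrt\varepsilon\,\sum_{j\ge0}2^{-j/4}e^{O(L^2+\sqrt j)}\le e^{-L^3/2+O(L^2)}=O(1).\qedhere
\]
\end{proof}

A run from empty bins has $\Ex{e^W}\le6$ at all times. Restarting the algorithm from its own output, we can therefore follow one run through times that are arbitrarily far apart.

\begin{cor}\label{cor:snapshots}
Fix $\beta\in(0,1]$. For any $m_1<\dots<m_k$, the bin cardinalities of a single run from empty bins after $m_1,\dots,m_k$ balls can be generated jointly and exactly in $k\cdot\polylog(n)$ expected time.
\end{cor}

\section{Generating bin cardinalities for short runs}\label{sec:short}

It remains to construct \Simulate. The only result of Section~\ref{sec:main} that we use is Lemma~\ref{lem:potential}.

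\begin{thm}\label{thm:short}
There is an algorithm $\Simulate(x,s)$ that returns a state $y$ with law $P^s(x,\cdot)$ and a number $w$ with $0<w\le P^s(x,y)$. For an absolute integer constant $c_0\ge2$, if $x$ has law $\mu_t$ for some finite $t$, then its expected time is $O((L+s/n)^{c_0})$ and
\[
\Pro{\log(1/w)>(u+L+s/n)^{c_0}}\le e^{-u}\qquad\text{for all }u\ge1 .
\]
\end{thm}

In outline, we view each ball as an edge between its two samples. We process blocks that are short enough for this graph to have only small components, as in~\cite{HP26}. The components evolve separately, and almost all of them are trees. There are too many kinds of trees with loads to list them. Instead, we pretend that the initial loads are independent, treat all trees of the same size together through their generating function, and correct the law of the initial loads by rejection. The tool for this is a batched form of the recursive method of random generation~\cite{FZC94}.

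\begin{lem}\label{lem:circuit}
Let $G(\omega)$ be a non-zero polynomial in several variables, given by a circuit of size $\sigma$ built from variables, non-negative constants, and binary sums and products. For any $N$, we can generate a vector with probability generating function $(G(\omega)/G(\mathbf 1))^N$ in $O(\sigma)$ expected time. The only random choices are at most $\sigma$ binomials, each with at most $2^\sigma N$ trials.
\end{lem}

\begin{proof}
Let $G_g$ be the polynomial at gate $g$, and compute all values $G_g(\mathbf 1)$. Put $N$ tokens on the output and visit the gates in reverse topological order. A product gate sends a copy of its tokens to each input. A sum gate splits them binomially, in proportion to the values of its inputs, so gates of value zero receive none. If $N_g$ is the current number of tokens on $g$, then both moves preserve $\Ex{\prod_g(G_g(\omega)/G_g(\mathbf 1))^{N_g}}$. We return the final numbers of tokens on the variables.
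\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
Suppose that the current state has $d$ distinct loads, with cardinalities $X_a$. If $n<16d$, then the next block is a single ball, which we allocate directly. Otherwise it consists of $b=\lfloor n/(16d)\rfloor$ balls, or of all remaining balls if there are fewer. Put
\[
\delta=b/n\le1/16,\qquad\xi=ne^{-2\delta},\qquad\zeta=\delta/n .
\]
The samples of the block form a directed multigraph on the bins, with loops allowed and with edges ordered by time. The \textit{shape} of a component is what remains when we forget the names of its vertices and keep only the relative order of its edges. Shapes have no non-trivial automorphisms. We process the block in three steps.

\begin{itemize}
\item (\textbf{Components}) Let shape $i$ have $v_i\le n$ vertices and $\ell_i$ edges. Of the $n^{2b}$ sequences of samples, exactly $n!\,b!/\prod_i(C_i!\,(\ell_i!)^{C_i})$ have $C_i$ components of shape $i$ for each $i$, provided that
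\begin{equation}\label{eq:constraints}
\textstyle\sum_iv_iC_i=n\quad\text{and}\quad\sum_i\ell_iC_i=b .
\end{equation}
So the $C_i$ are distributed as independent $\Poisson(\xi^{v_i}\zeta^{\ell_i}/\ell_i!)$ variables conditioned on~\eqref{eq:constraints}. If $\Lambda$ is the sum of their means, then these variables satisfy~\eqref{eq:constraints} with probability
\begin{equation}\label{eq:hit}
e^{-\Lambda}\cdot\frac{\xi^n\zeta^bn^{2b}}{n!\,b!}=e^{n-b-\Lambda}\cdot\frac{n^ne^{-n}}{n!}\cdot\frac{b^be^{-b}}{b!}.
\end{equation}

By Cayley's formula, the trees with $v$ vertices have total mean
\[
\lambda_v=ne^{-2\delta v}(2\delta)^{v-1}\frac{v^{v-2}}{v!}\le n(2\delta)^{v-1}\frac{e^v}{v^2}.
\]
The identity $\sum_{v\ge1}v^{v-2}(pe^{-p})^v/v!=p-p^2/2$ for $0\le p\le1$~\cite[Section II.5]{FS09} gives $\sum_v\lambda_v\le n-b$. For trees we generate only the number of each size. Let $v_0=\lceil\log_2n\rceil$. For $3\le v\le v_0$ we draw $\Poisson(\lambda_v)$ directly. For $v>v_0$ we have $\lambda_v\le2^{v_0-v}$. So we draw $\Poisson(1)$ candidates, each equal to $v>v_0$ with probability $2^{v_0-v}$, and keep a candidate $v\le n$ with probability $\lambda_v2^{v-v_0}$.

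Components with cycles are generated explicitly. For $v\le n$ and $j\ge1$, let $\lambda_{v,j}=\lambda_v(\zeta v^2)^j/j!$. Then
\[
\lambda_{v,j}\le(2\delta)^{v-1}e^v\,\delta\,\frac{(\delta v)^{j-1}}{(j-1)!}\le\big(2\delta e^{1+2\delta}\big)^v\,2^{-j}\le2^{-v-j}.
\]
We draw $\Poisson(1)$ candidates, each equal to $(v,j)$ with probability $2^{-v-j}$, and keep a candidate with $v\le n$ with probability $\lambda_{v,j}2^{v+j}$. For each survivor, we draw a uniform tree on $\{1,\dots,v\}$ with random directions, add $j$ independent uniform ordered pairs, and order the $\ell=v-1+j$ edges at random. We keep the result with probability $1/k$, where $k$ is its number of undirected spanning trees, computed by the matrix-tree theorem. A given connected labeled graph is proposed with probability $k\,j!/(\ell!\,2^{v-1}v^{v-2+2j})$, and each shape has $v!$ labelings. So the shapes appear independent Poisson numbers of times, with the required means $\xi^v\zeta^\ell/\ell!$. This also shows that $\Lambda\le n-b+1$.

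The numbers $k_1$ of isolated vertices and $k_2$ of two-vertex trees are now forced by~\eqref{eq:constraints}. Following Arratia \& DeSalvo~\cite{AD16}, we accept with probability $\prod_{v=1,2}\sqrt{\lambda_v}\cdot\Pro{\Poisson(\lambda_v)=k_v}$, and otherwise repeat this step. The product is at most $1/(2e)$, since no value of $\Poisson(\lambda)$ has probability above $1/\sqrt{2e\lambda}$~\cite[Appendix A.2]{BHJ92}. The accepted counts have the conditional law. As $\lambda_1\lambda_2=nbe^{-6\delta}$ and $k!\le e\sqrt k\,(k/e)^k$, it follows from~\eqref{eq:hit} that a trial is accepted with probability at least $e^{-3-3\delta}\ge e^{-4}$.

\item (\textbf{Independent loads}) Suppose that the non-isolated vertices have independent initial loads, equal to $a$ with probability $\pi_a=X_a/n$. We generate the numbers $N_a$ and $N'_a$ of these vertices with initial and with final load $a$. The components with cycles are simulated ball by ball. Given their number, the trees with $\ell$ edges have independent uniform shapes. We construct the generating function of one such tree, in which $\omega_a$ and $\omega'_a$ mark initial and final loads.

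Every shape has $\ell+1$ distinct rootings, so we may take the tree to be rooted, and then its directions are independent and uniform. Let $p(g,k;h,k')$ be the probability that a ball sampling two bins of loads $g$ and $k$, in random order, leaves them with loads $h$ and $k'$. We encode the order of the edges by times in $(0,1)$, so that every order has the same volume $1/\ell!$.

Consider rooted trees with $\ell$ edges in which all edges at the root have times in $(t_1,t_2)$, together with histories of the loads in which the root goes from $h_1$ to $h_2$. The weight of such an object has a factor $p(\cdot)$ for each edge, and a factor $\pi_a\omega_a\omega'_{a'}$ for each non-root vertex that goes from $a$ to $a'$. Let $G^\ell_{h_1,h_2}(t_1,t_2)$ be the total weight, integrated over the times. Then $G^0_{h_1,h_2}=\one{h_1=h_2}$. For $\ell\ge1$, we remove the last edge at the root, say at time $t$, and split the edges at its other endpoint into those before and after $t$. This gives
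\begin{multline*}
G^\ell_{h_1,h_2}(t_1,t_2)=\sum p(g,k;h_2,k')\,\pi_a\omega_a\omega'_{a'}\\
\times\int_{t_1}^{t_2}G^{\ell_1}_{h_1,g}(t_1,t)\,G^{\ell_2}_{a,k}(0,t)\,G^{\ell_3}_{k',a'}(t,1)\,dt,
\end{multline*}
where the sum is over $\ell_1+\ell_2+\ell_3=\ell-1$ and the loads $g,k,k',a,a'$. The generating function that we want is proportional to $\sum_{a,a'}\pi_a\omega_a\omega'_{a'}G^\ell_{a,a'}(0,1)$, and at most $d(\ell+1)$ loads contribute to it.

By induction, $G^\ell_{h_1,h_2}(t_1,t_2)$ is a homogeneous polynomial of degree $\ell$ in the lengths $t_1$, $t_2-t_1$ and $1-t_2$. Indeed, each length in the integrand is a sum of some of $t_1$, $t-t_1$, $t_2-t$ and $1-t_2$. We expand in these four and use
\[
\int_{t_1}^{t_2}(t-t_1)^i(t_2-t)^j\,dt=\frac{i!\,j!}{(i+j+1)!}\,(t_2-t_1)^{i+j+1}.
\]
No subtraction occurs in the resulting recursion for the coefficients. So it yields a circuit of size $\poly(d,\ell)$ as in Lemma~\ref{lem:circuit}, and one application of that lemma handles all trees with $\ell$ edges.

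\item (\textbf{Correction}) In the true process, given the shapes, the $V\le2b$ non-isolated vertices are bins sampled \textit{without} replacement. Let $(X)_k=X(X-1)\cdots(X-k+1)$. The likelihood ratio of their true initial loads against independent ones is
\[
\rho=\frac{n^V}{(n)_V}\prod_{a:\,X_a>0}\frac{(X_a)_{N_a}}{X_a^{N_a}},
\]
which depends only on the $N_a$. Let $\psi(p)=-\int_0^p\log(1-t)\,dt$, a convex increasing function. If $\rho>0$, then comparing sums with integrals and applying Jensen's inequality gives
\begin{align*}
\log\rho&\le n\,\psi\Big(\frac Vn\Big)-\sum_aX_a\,\psi\Big(\frac{(N_a-1)_+}{X_a}\Big)\\
&\le n\,\psi\Big(\frac Vn\Big)-n\,\psi\Big(\frac{(V-d)_+}n\Big)\le-d\log\Big(1-\frac Vn\Big)\le\frac14 .
\end{align*}
We accept with probability $\rho/2$, and otherwise repeat the previous step with the same outcome of the first step. Each trial is accepted with probability exactly $1/2$, and the accepted counts have the true law. The new cardinalities are $X_a-N_a+N'_a$.
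\end{itemize}

\noindent\textbf{Time per block.} Each of the two acceptance tests compares a uniform variable with a product involving $O(d)$ factorials. We decide it in rounds, as in the series method~\cite{D86}. In round $i$, we multiply out $k!$ for $k\le2^i$ and use Robbins' bounds~\cite{R55}, of relative width $O(k^{-2})$, for the others. The round costs $O(d2^i)$ and is inconclusive with probability $O(d4^{-i})$, so a test takes $O(d^2)$ expected time. The number of candidates and their parameters $v-v_0$, respectively $v$ and $j$, have exponential tails, and conditioning on acceptance increases probabilities by a factor of at most $e^4$. Hence a block takes $\poly(d,L)$ expected time.

\medskip\noindent\textbf{The number $w$.} Regard each binomial, Poisson, geometric or uniform integer variate, and each test, as one discrete \textit{draw}. The sequence of their outcomes, the \textit{transcript}, determines $y$. So the product of their conditional probabilities is at most $P^s(x,y)$. We let $w$ be the product of lower bounds on these probabilities. For a rejection in one of the two acceptance tests we use $1/3$. Elsewhere we use the exact formula, with Stirling bounds for any factorial that has not been computed. This costs $O(d)$ time per draw and loses a factor of at most $e^{O(d)}$ per draw.

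Consider one block and any $u\ge1$. With probability at least $1-\frac12e^{-u}$, there are $O(u)$ trials and candidates, all geometric variates are $O(u)$, and all Poisson variates are $O(n+u)$. The transcript of the block then consists of at most $\sigma$ integers from $[0,2^\sigma]$, for some $\sigma=\poly(d,L,u)$. There are at most $(2^\sigma+2)^\sigma$ such transcripts. Those of probability below $\frac12e^{-u}(2^\sigma+2)^{-\sigma}$ therefore have total probability at most $\frac12e^{-u}$. So with probability at least $1-e^{-u}$, the block contributes at most $\poly(d,L,u)$ to $\log(1/w)$.

\medskip\noindent\textbf{The whole run.} The states between blocks are distributed as those of a true run from $x$, observed at stopping times. Let $D$ be the largest number of distinct loads during this run. A state has at most $2R_0+2E_{R_0}+1$ distinct loads, and $\log(s+1)\le L+s/n$. So~\eqref{eq:tail} and a union bound give $D=O(u+L+s/n)$ with probability at least $1-\frac12e^{-u}$, for every $u\ge1$. There are at most $32Ds/n+1$ blocks, which proves the bound on the expected time. For the bound on $w$, we apply the estimate for one block with $u+\log(2s+2)$ in place of $u$, and take a union bound over the at most $s$ blocks. Constant factors are absorbed in the exponent $c_0$, as $L\ge L_0$.
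\end{proof}

\section{Conclusions}\label{sec:conclusions}

We have shown that in the real RAM model, the bin cardinalities of \TwoChoice, and of the $(1+\beta)$-process for any fixed $\beta\in(0,1]$, can be generated exactly in $\polylog(n)$ expected time. The bound holds after any number of balls and in equilibrium.

The obvious next problem is the exponent. The output has $O(\log n)$ entries in expectation, and we do not know whether $O(\log n)$ expected time can be achieved for all $m$. A bound on $\mu_m(z)/\mu_T(z)$ that is valid for all states of small excess, already for a moderate $T$, would remove the need for the certificate and shorten the run considerably.

It would also be interesting to treat other processes with a bounded gap, such as those with noisy comparisons or with thresholds relative to the average load. Lemmas~\ref{lem:contraction} and~\ref{lem:comparison} both use that the law of the rank does not depend on the state, so these processes would need new arguments.

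\end{document}
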